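\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{criterion}[theorem]{Criterion}

\newcommand{\Gt}{\widetilde{G}}
\newcommand{\Gi}{G^{\mathrm{inv}}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{frontmatter}

\title{On uniform error bounds and faster expansions for well-separated sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study fast multipole methods under the $\theta$-criterion, for kernels whose directional derivatives are bounded like those of the Coulomb potential. Relative to that potential, the error of the Taylor method of order $p$ is at most $50C\theta^{p+1}$, where $C$ is the constant in the derivative bounds. This holds for every order, dimension and $\theta<1$, and removes the factor $(p+1)/(1-\theta)^2$ from Engblom's estimate. In two or more dimensions, no polynomial expansion of total degree $p$ improves the worst case over this class by more than an absolute factor. If the derivative bounds hold to all orders, however, direction-dependent expansions in inverted coordinates attain the rate $\theta/(1+\sqrt{1-\theta^2})$ in these dimensions, with the same number of terms.
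\end{abstract}

\end{frontmatter}

%**************************************************************************

\section{Motivation}

This paper concerns the truncation error of fast multipole methods (FMMs) \cite{FMM} for sums
\begin{equation}
  \label{eq:Phi}
  \Phi(x_i)=\sum_{j\ne i}m_jG(x_i,x_j),\qquad x_i\in\mathbf{R}^D,\quad i=1,\dots,N.
\end{equation}
Engblom \cite{Engblom} lets two clusters of radii $R\ge r$, with centers a distance $d$ apart, interact through expansions when $R+\theta r\le\theta d$. For positive, rotationally invariant kernels with Coulomb-like derivatives, he bounds the relative error at order $p$ by
\begin{equation}
  \label{eq:old}
  cC\,(p+1)\left(\frac{1+\theta}{1-\theta}+\frac{2}{(1-\theta)^2}\right)\theta^{p+1},
\end{equation}
where $c$ and $C$ depend on the kernel. We ask how much of the prefactor is necessary, and whether the rate $\theta$ can be lowered.

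More is known for particular kernels. For the Laplace kernel there are the worst-case analysis in \cite{Petersen} and the estimates for chains of translations in \cite{WalaKloeckner}, whose constants do not grow with the order. Bounds of this classical type control the absolute error and contain the reciprocal of the gap between the clusters, which costs a factor $1/(1-\theta)$ in the relative error. Dehnen \cite{Dehnen} truncates the sum of the two orders, and his rate is the larger number $(R+r)/d$. For general analytic kernels one may use tensor interpolation on boxes, with $(p+1)^D$ terms \cite{FongDarve,Boerm}, and Chebyshev economization of Cartesian expansions was proposed in \cite{Lustig}. In one complex variable, rational functions are known to improve on polynomials \cite{Starke,BeckermannTownsend}, and Webb \cite{Webb} has extended this to general kernels that are analytic in such a variable.

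Our results hold under the directional derivative bounds of Section~\ref{sec:assumptions}, which require no symmetry. In Section~\ref{sec:analysis} we first replace \eqref{eq:old} by
\begin{equation}
  \label{eq:new}
  50\,cC\,\theta^{p+1}
\end{equation}
without changing the algorithm (Theorem~\ref{th:taylor}). For $D\ge2$, and with derivative bounds of all orders, we then construct expansions with the same number of terms whose relative error is at most
\begin{equation}
  \label{eq:rho}
  66\,cC\left(\frac{p+1}{1-\theta}\right)^{3/2}\rho^{p+1},\qquad
  \rho=\rho(\theta)\equiv\frac{\theta}{1+\sqrt{1-\theta^2}}<\theta
\end{equation}
(Theorem~\ref{th:inv}). These expansions depend on a direction, and Section~\ref{sec:implementation} fits them into a multilevel method. Section~\ref{sec:examples} shows that for $D\ge2$, polynomials of total degree $p$ cannot improve \eqref{eq:new} on this class of kernels by more than an absolute factor.

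%**************************************************************************

\section{Separation criterion and kernel assumptions}
\label{sec:assumptions}

Let $B_1$ and $B_2$ be closed Euclidean balls with centers $x_0,y_0$ and radii $r_1,r_2>0$. Write $R$ for the larger radius, $r$ for the smaller, and $d=\|x_0-y_0\|$.

\begin{criterion}[$\theta$-criterion \cite{Engblom}]
  \label{crit:theta}
  The balls satisfy $R+\theta r\le\theta d$, where $0<\theta<1$.
\end{criterion}

Since $d\ge R/\theta+r$ and $r\le R$, the criterion gives
\begin{equation}
  \label{eq:conseq}
  \frac{r}{d-R}\le\frac{R}{d-r}\le\theta,\qquad
  \frac{R+r}{d}\le\chi\equiv\frac{2\theta}{1+\theta},\qquad \chi^2\le\theta.
\end{equation}

\begin{assumption}[Kernel regularity]
  \label{ass:G}
  For $x\ne y$, the kernel has continuous derivatives $\partial_x^\alpha\partial_y^\beta G$, $|\alpha|,|\beta|\le p+1$. For all unit vectors $u,v$ and $0\le j,k\le p+1$,
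  \begin{equation}
    \label{eq:dG}
    \left|(u\cdot\nabla_x)^j(v\cdot\nabla_y)^kG(x,y)\right|\le C\,\frac{(j+k)!}{\|x-y\|^{j+k+1}}.
  \end{equation}
\end{assumption}

In \cite{Engblom} the same bound is assumed for coordinate derivatives, and rotational invariance is invoked to pass to arbitrary directions. Thus \eqref{eq:dG} is the inequality from which \eqref{eq:old} is derived. For kernels depending only on $x-y$, it follows from the assumptions of \cite{Engblom} with the same $C$. Indeed, rotational invariance bounds the derivatives of order at most $2p+2$ in any single direction. Mixed directions are then covered by Banach's theorem \cite{Banach}: a symmetric $n$-linear form $A$ on a Euclidean space satisfies $|A(u_1,\dots,u_n)|\le\sup_{\|u\|=1}|A(u,\dots,u)|$ for all unit vectors $u_i$. For kernels not of this form we make no claim of implication, and \eqref{eq:dG} is the hypothesis.

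By the generating function of the Legendre polynomials and Banach's theorem, $G=\|x-y\|^{-1}$ satisfies \eqref{eq:dG} with $C=1$, for all $p$ and $D$. We estimate errors in units of $\|x-y\|^{-1}$. They become relative errors under the positivity condition of \cite{Engblom},
\begin{equation}
  \label{eq:pos}
  \|x-y\|^{-1}\le c\,G(x,y).
\end{equation}

%**************************************************************************

\section{Analysis}
\label{sec:analysis}

Shifts of moments and of polynomials between parents and children are exact. The Taylor FMM therefore replaces $G$ on $B_1\times B_2$ by
\begin{equation}
  \Gt_p(x,y)=\sum_{|\alpha|,|\beta|\le p}
  \frac{(x-x_0)^\alpha(y-y_0)^\beta}{\alpha!\,\beta!}\,
  \partial_x^\alpha\partial_y^\beta G(x_0,y_0).
\end{equation}
Throughout, $q=p+1$. Assumption~\ref{ass:G} is preserved by exchanging $x$ and $y$, and by the scaling $G\mapsto R\,G(Rx,Ry)$. In Sections~\ref{sec:first}--\ref{sec:uniform} we may thus take $r_1=1$ and $r_2=r\le1$.

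Fix $x\in B_1$ and $y\in B_2$, and put
\begin{equation}
  E=G(x,y)-\Gt_p(x,y),\qquad h=\|x-y\|,\qquad L=1+r,\qquad \varepsilon=d-L.
\end{equation}
The criterion reads $(1+\varepsilon)^{-1}\le\theta$. For $s,t\in[0,1]$ let
\[
  g(s,t)=G\bigl(x+s(x_0-x),\,y+t(y_0-y)\bigr),
\]
and let $z(s,t)$ be the first argument of $G$ minus the second. Then
\begin{equation}
  \label{eq:dg}
  |\partial_s^j\partial_t^kg|\le C\,\frac{(j+k)!\,r^k}{\|z(s,t)\|^{j+k+1}},\qquad j,k\le q.
\end{equation}
For functions of one variable and $1\le n\le q$, define $Vf=f(0)$ and
\begin{equation}
  \label{eq:T}
  T_nf=\sum_{j<n}\frac{(n/q)^j}{j!}(-\partial)^jf(n/q),\qquad\text{so that}\qquad
  (V-T_n)f=\int_0^{n/q}\frac{s^{n-1}}{(n-1)!}(-\partial)^nf(s)\,ds.
\end{equation}
The numbers $A_n=(T_n\otimes T_n)g$ all approximate $g(0,0)=G(x,y)$, and $A_q=\Gt_p(x,y)$. As $n$ decreases, the order is lowered while the expansion centers move toward $x$ and $y$.

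\subsection{A first estimate}
\label{sec:first}

With $\mathcal R=V-T_q$ the error splits as
\begin{equation}
  \label{eq:split}
  E=(\mathcal R\otimes V)g+(V\otimes\mathcal R)g-(\mathcal R\otimes\mathcal R)g.
\end{equation}
We bound distances from below by their components along $a=(x_0-y_0)/d$. Put $\mu=a\cdot(x_0-x)$, $\nu=a\cdot(y-y_0)$ and $\ell=a\cdot(x-y)=d-\mu-\nu$. Then $|\mu|\le1$, $|\nu|\le r$ and $\|z(s,t)\|\ge\ell+s\mu+t\nu\ge\varepsilon>0$. By \eqref{eq:dg}, \eqref{eq:T} and \eqref{eq:conseq},
\[
  |(\mathcal R\otimes V)g|\le C\int_0^1\frac{q\,s^{q-1}\,ds}{(\ell+s\mu)^{q+1}}
  =\frac{C}{\ell(d-\nu)^q}\le\frac{C\theta^q}{\ell},\qquad
  |(V\otimes\mathcal R)g|\le\frac{Cr^q}{\ell(d-\mu)^q}\le\frac{C\theta^q}{\ell}.
\]
The last term of \eqref{eq:split} is at most $Cr^qJ$ in modulus, where
\[
  J=\frac{(2q)!}{(q-1)!^2}\int_0^1\!\!\int_0^1\frac{(st)^{q-1}\,ds\,dt}{(\ell+s\mu+t\nu)^{2q+1}}
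  =\sum_{j,k\ge q}\binom{j+k}{j}\frac{\mu^{j-q}\nu^{k-q}}{d^{j+k+1}}.
\]
The equality is obtained by applying $\mathcal R\otimes\mathcal R$ to $(\ell+s\mu+t\nu)^{-1}$ and to its geometric series about $(1,1)$, using continuity when $\mu\nu=0$. By Pascal's rule, the series for $\ell J=(d-\mu-\nu)J$ in powers of $\mu$ and $\nu$ has nonnegative coefficients. It is therefore largest at $(\mu,\nu)=(1,r)$, and
\[
  r^q\ell J\le(1-L/d)\sum_{i\ge2q}(L/d)^i\le\chi^{2q}.
\]
Altogether,
\begin{equation}
  \label{eq:first}
  |E|\le C\,\frac{2\theta^q+\chi^{2q}}{\ell}\le\frac{3C\theta^q}{\ell}.
\end{equation}
Since $\|(x-y)-(x_0-y_0)\|\le L$, we have $2d\ell\ge h^2+(d^2-L^2)$, and hence
\begin{equation}
  \label{eq:ell}
  \ell\ge h\sqrt{1-\chi^2},\qquad \ell\ge h^2/(2d).
\end{equation}
This already removes the factor $p+1$, but a factor of order $(1-\theta)^{-1/2}$ remains. It comes from nearby points for which $x-y$ is almost orthogonal to $a$. For such points we shall pass from $A_q$ to $g(0,0)$ in several steps.

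\subsection{Comparing expansions of different orders}

Define $\delta(\lambda)=\|z(\lambda,\lambda)\|-\lambda L$, so that $\delta(1)=\varepsilon$. Fix $1\le m\le n\le q$, put $\lambda=n/q$, and let $0<\delta\le\delta(\lambda)$. On $[0,\lambda]^2$ the triangle inequality gives $\|z(s,t)\|\ge\delta+s+rt$. On this square, for $j,k\le n$,
\begin{equation}
  \label{eq:major}
  |\partial_s^j\partial_t^kg|\le C(-\partial_s)^j(-\partial_t)^kM,\qquad
  M(s,t)=\frac1{\delta+s+rt}=\int_0^\infty e^{-\delta\omega}e^{-\omega s}e^{-\omega rt}\,d\omega.
\end{equation}

Call a functional \emph{positive} if it is a sum of integrals of $(-\partial)^jf$, $j\le n$, against finite nonnegative measures on $[0,\lambda]$. If $\Lambda$ is a sum of tensor products of positive functionals, then $|\Lambda g|\le C\Lambda M$ by \eqref{eq:major}. By \eqref{eq:T}, both $T_k$ and $V-T_k$ are positive for $k\le n$.

Let $Pf$ be the Taylor polynomial of degree $n-1$ at $\lambda$, so that $T_n=VP$. For $j<n$ and $s\le\lambda$,
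\[
  (-\partial)^jPf(s)=\sum_{i=j}^{n-1}\frac{(\lambda-s)^{i-j}}{(i-j)!}(-\partial)^if(\lambda),\qquad
  (-\partial)^j(f-Pf)(s)=\int_s^\lambda\frac{(s'-s)^{n-1-j}}{(n-1-j)!}(-\partial)^nf(s')\,ds'.
\]
Hence $U=T_mP$ is positive, and so are $T_n-U=(V-T_m)P$ and $T_m-U=T_m(I-P)$. Using the identity $T\otimes T-U\otimes U=(T-U)\otimes T+U\otimes(T-U)$ with $T=T_m$ and $T=T_n$, and then with the pair $V,T_n$, we obtain
\begin{equation}
  \label{eq:compare}
  \begin{aligned}
    |A_m-A_n|&\le C\,(T_m\otimes T_m+T_n\otimes T_n-2\,U\otimes U)M,\\
    |g(0,0)-A_n|&\le C\,(V\otimes V-T_n\otimes T_n)M.
  \end{aligned}
\end{equation}

To evaluate these we use the classical link between Taylor sums of Laplace transforms and the Poisson distribution \cite{Feller}. Let $\mathcal N$ be a Poisson process of unit rate with arrival times $\Gamma_k$. Then $\xi_k=\Gamma_k/k$ is the mean of $k$ independent standard exponential variables, and $\Ex e^{-\kappa\xi_k}=(1+\kappa/k)^{-k}$. For $f(s)=e^{-\omega s}$ the formulas above give
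\begin{align*}
  T_kf&=\Prob\bigl(\mathcal N(\omega k/q)<k\bigr)=\Prob(q\xi_k>\omega),\\
  Uf&=e^{-\omega n/q}\sum_{j<m}\;\sum_{i<n-j}\frac{(\omega m/q)^j}{j!}\frac{(\omega(n-m)/q)^i}{i!}
  =\Prob(q\xi_m>\omega,\ q\xi_n>\omega).
\end{align*}
Let $(\xi_k')$ be an independent copy of $(\xi_k)$, and put $Y_k=q\xi_k$, $Z_k=q\xi_k'/r$ and $X_k=\min(Y_k,Z_k)$. Then $(T_k\otimes T_k)M=\int_0^\infty e^{-\delta\omega}\Prob(X_k>\omega)\,d\omega$. Taking $n=q$ and $\delta=\varepsilon$, we find
\begin{equation}
  \label{eq:size}
  |A_q|\le C\,\Ex Y_q=Cq.
\end{equation}
For general $n$, the second line of \eqref{eq:compare} and $r\le1$ give
\begin{equation}
  \label{eq:end}
  |g(0,0)-A_n|\le\frac C\delta\left(\Ex e^{-\delta Y_n}+\Ex e^{-\delta Z_n}\right)
  \le\frac{2C}{\delta}\left(1+\frac{q\delta}{n}\right)^{-n}.
\end{equation}
The first line becomes
\begin{equation}
  \label{eq:symdiff}
  |A_m-A_n|\le C\int_0^\infty e^{-\delta\omega}\,\Ex\left|\one_{X_m>\omega}-\one_{X_n>\omega}\right|d\omega.
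\end{equation}

To estimate \eqref{eq:symdiff}, let $m<n$, and put $\sigma^2=1/m-1/n$ and $\Psi(\kappa)=\Ex|e^{-\kappa\xi_m}-e^{-\kappa\xi_n}|$ for $\kappa\ge0$. Note that
\begin{equation}
  \label{eq:log}
  0\le n\log\left(1+\frac\kappa n\right)-m\log\left(1+\frac\kappa m\right)
  =\int_0^\kappa\frac{\sigma^2s\,ds}{(1+s/m)(1+s/n)}\le\frac{\kappa^2\sigma^2}{2}.
\end{equation}
The ratio $\Gamma_m/\Gamma_n$ has the beta distribution with parameters $(m,n-m)$ and is independent of $\Gamma_n$. Thus $b=\xi_m/\xi_n$ is independent of $\xi_n$, with mean $1$ and variance $(n-m)/(m(n+1))\le\sigma^2$. In particular $2\Ex(b-1)_+=\Ex|b-1|\le\sigma$, and
\[
  2\Ex\left(e^{-\kappa\xi_n}-e^{-\kappa\xi_m}\right)_+
  \le2\kappa\,\Ex\bigl[\xi_ne^{-\kappa\xi_n}\bigr]\,\Ex(b-1)_+
  \le\kappa\sigma(1+\kappa/n)^{-n-1}\le\kappa\sigma(1+\kappa/m)^{-m}.
\]
From \eqref{eq:log} and $1-e^{-s}\le\sqrt s$ we also get $\Ex(e^{-\kappa\xi_m}-e^{-\kappa\xi_n})\le2^{-1/2}\kappa\sigma(1+\kappa/m)^{-m}$. Since $|s|=2s_+-s$, adding the two bounds gives
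\begin{equation}
  \label{eq:Psi}
  \Psi(\kappa)\le(1+2^{-1/2})\,\sigma\kappa\,(1+\kappa/m)^{-m}.
\end{equation}

The difference of indicators in \eqref{eq:symdiff} is at most
\[
  |\one_{Y_m>\omega}-\one_{Y_n>\omega}|+\one_{Y_n>\omega}\,|\one_{Z_m>\omega}-\one_{Z_n>\omega}|.
\]
For $s\ge1$, Jensen's inequality gives $\Prob(\xi_n>s)\le\Ex(\xi_n-s+1)_+\le\Ex(\xi_1-s+1)_+=e^{1-s}$. Hence $\Prob(Y_n>\omega)\le e^{1-\omega/q}$ for all $\omega\ge0$. With $\kappa=q\delta$, independence of $Y$ and $Z$ now yields
\[
  |A_m-A_n|\le Cq\left[\frac{\Psi(\kappa)}{\kappa}+\frac{e}{1+\kappa}\,\Psi\!\left(\frac{1+\kappa}{r}\right)\right].
\]
The function $(1+s)(1+s/m)^{-m}$ is nonincreasing, so $s(1+s/m)^{-m}\le(1+\kappa)(1+\kappa/m)^{-m}$ for all $s\ge\kappa$. As $(1+e)(1+2^{-1/2})<6.35$, we conclude from \eqref{eq:Psi} that
\begin{equation}
  \label{eq:step}
  |A_m-A_n|\le6.35\,Cq\,\sqrt{\frac1m-\frac1n}\,\left(1+\frac{q\delta}{m}\right)^{-m}.
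\end{equation}
This holds trivially for $m=n$ as well.

\subsection{The uniform bound}
\label{sec:uniform}

We now show that $h|E|\le50C\theta^q$. Three cases are immediate.
\begin{enumerate}
\item If $\varepsilon>h/20$, then \eqref{eq:end} with $n=q$ and $\delta=\varepsilon$ gives $h|E|\le40C\theta^q$.
\item If $\varepsilon\le h/20$ and $h>1/4$, then $h/\ell\le2(2+\varepsilon)/h\le16.1$ by \eqref{eq:ell}. Thus \eqref{eq:first} gives $h|E|\le49C\theta^q$.
\item If $\varepsilon\le h/20$ and $qh<10$, then $\theta^q\ge(1+\varepsilon)^{-q}\ge e^{-1/2}$. Thus \eqref{eq:size} and $|G|\le C/h$ give $h|E|\le C(1+qh)\le19C\theta^q$.
\end{enumerate}
We may therefore assume that
\begin{equation}
  \varepsilon\le h/20,\qquad h\le1/4,\qquad qh\ge10.
\end{equation}

In this situation the gap $\delta(\lambda)$ widens as the centers move. Since $z(\lambda,\lambda)=(1-\lambda)(x-y)+\lambda(x_0-y_0)$,
\[
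  \|z(\lambda,\lambda)\|^2\ge(1-\lambda)h^2+\lambda d^2-\lambda(1-\lambda)L^2
  =(\lambda L+\varepsilon)^2+(1-\lambda)(h^2-\varepsilon^2).
\]
For $h\le\lambda\le1$ let $\Delta=h^2(1-\lambda)/(5\lambda)\le h/5$. Then
\[
  \Delta(2\lambda L+2\varepsilon+\Delta)\le4.3\,\lambda\Delta=0.86\,(1-\lambda)h^2\le(1-\lambda)(h^2-\varepsilon^2),
\]
so that $\delta(\lambda)\ge\varepsilon+\Delta$. Put $n_*=\lceil qh\rceil\le1.1\,qh<q$. For $n_*\le n\le q$ we may thus use \eqref{eq:end} and \eqref{eq:step} with $\delta=\delta_n$, where
\[
  \tau_n=qh^2\left(\frac qn-1\right),\qquad \delta_n=\varepsilon+\frac{\tau_n}{5q}\le\frac h4\le\frac1{16}.
\]
For $n_*\le m\le n$, inequality \eqref{eq:log} for the pair $m,q$ gives
\[
  m\log\left(1+\frac{q\delta_n}{m}\right)\ge q\log(1+\delta_n)-\frac{\delta_n^2\tau_m}{2h^2}
  \ge q\log(1+\varepsilon)+\frac{3\tau_n}{16}-\frac{\tau_m}{32}.
\]
Here we used $\log(1+\delta_n)-\log(1+\varepsilon)\ge(\delta_n-\varepsilon)/(1+\delta_n)$ and $16/85>3/16$. Since $q^2h^2(1/m-1/n)=\tau_m-\tau_n$, the estimates \eqref{eq:step} and \eqref{eq:end} become
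\begin{align}
  \label{eq:step2}
  h|A_m-A_n|&\le6.35\,C\theta^q\sqrt{\tau_m-\tau_n}\;e^{\tau_m/32-3\tau_n/16},\\
  \label{eq:end2}
  h|g(0,0)-A_n|&\le(2h/\delta_n)\,C\theta^q\,e^{-5\tau_n/32}.
\end{align}

We have $\tau_q=0$, and $0<\tau_n-\tau_{n+1}<1$ for $n_*\le n<q$. Let $k=\lfloor\tau_{n_*}/7\rfloor+1$. For $0\le i<k$, let $n_i$ be the largest $n\le q$ with $\tau_n\ge7i$, and put $n_k=n_*$. Then $q=n_0\ge n_1\ge\dots\ge n_k$, and $7i\le\tau_{n_i}\le\tau_{n_{i+1}}\le7i+8$ for $i<k$. Summing \eqref{eq:step2} along this sequence,
\[
  h|A_{n_*}-A_q|\le6.35\sqrt8\,e^{1/4}\,C\theta^q\sum_{i\ge0}e^{-35i/32}\le35\,C\theta^q.
\]
Finally, $qh/n_*-h\ge10/11-1/4>0.65$, so that $\tau_{n_*}>6.5$ and $\delta_{n_*}>h/8$. By \eqref{eq:end2}, $h|g(0,0)-A_{n_*}|\le16e^{-1}C\theta^q\le6C\theta^q$. Hence $h|E|\le41C\theta^q$ in this last case. Together with \eqref{eq:first} and \eqref{eq:ell}, this proves our main result.

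\begin{theorem}
  \label{th:taylor}
  Let $D\ge1$ and $p\ge0$. Under Criterion~\ref{crit:theta} and Assumption~\ref{ass:G}, for all $x\in B_1$ and $y\in B_2$,
  \begin{equation}
    \label{eq:main}
    |G(x,y)-\Gt_p(x,y)|\le\frac{KC\,\theta^{p+1}}{\|x-y\|},\qquad
    K=\min\left\{50,\ \frac{2+(\chi^2/\theta)^{p+1}}{\sqrt{1-\chi^2}}\right\}.
  \end{equation}
  If also \eqref{eq:pos} holds and all $m_j\ge0$, then, by summation over the sources, the Taylor FMM computes each $\Phi(x_i)$ with relative truncation error at most $KcC\theta^{p+1}$.
\end{theorem}

\subsection{Expansions in inverted coordinates}

We turn to the rate, and drop the normalization of the radii. Let $D\ge2$, and let Assumption~\ref{ass:G} hold for all $p$ with the same $C$. Let $a$ be a unit vector with
\begin{equation}
  \label{eq:dircrit}
  R+\theta r\le\theta d_a,\qquad d_a\equiv a\cdot(x_0-y_0).
\end{equation}
For $a=(x_0-y_0)/d$ this is Criterion~\ref{crit:theta}. With $\rho$ from \eqref{eq:rho} we have $\rho+1/\rho=2/\theta$. The gap between the balls in the direction $a$ is therefore
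\begin{equation}
  \label{eq:gap0}
  \varepsilon_a\equiv d_a-R-r\ge R\,(1/\theta-1)=R\,\frac{(1-\rho)^2}{2\rho}.
\end{equation}

We use the classical inversion that maps a ball, and a half-space containing it, to concentric balls (compare \cite{GardeHyvonen}). Put $\gamma_i=r_i(1/\rho-\rho)$ and
\begin{equation}
  W_1(x)=\gamma_1\frac{x-x_*}{\|x-x_*\|^2}-a,\quad x_*=x_0-\frac{r_1}{\rho}a,\qquad
  W_2(y)=\gamma_2\frac{y-y_*}{\|y-y_*\|^2}+a,\quad y_*=y_0+\frac{r_2}{\rho}a.
\end{equation}
With $H(w,w')=G(W_1^{-1}(w),W_2^{-1}(w'))$, the new approximation is
\begin{equation}
  \label{eq:Ginv}
  \Gi_p(x,y)=\sum_{|\alpha|,|\beta|\le p}\frac{W_1(x)^\alpha\,W_2(y)^\beta}{\alpha!\,\beta!}\,
  \partial_w^\alpha\partial_{w'}^\beta H(0,0).
\end{equation}
Like $\Gt_p$, it uses $\binom{p+D}{D}$ functions on each ball, and these do not depend on the kernel.

For $0<\tau<1$, the set $B_1(\tau)=\{\|W_1\|\le\tau\}$ is the ball whose diameter joins the points $x_*+\gamma_1a/(1\pm\tau)$. In particular $B_1(\rho)=B_1$. The same holds for $B_2(\tau)=\{\|W_2\|\le\tau\}$, with $y_*$, $\gamma_2$ and $-a$. For $\rho\le\tau<1$, projection onto $a$ and \eqref{eq:gap0} give
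\begin{equation}
  \label{eq:gap}
  \operatorname{dist}(B_1(\tau),B_2)\ge\varepsilon_a-\frac{r_1(1-\rho)(\tau-\rho)}{\rho(1+\tau)}
  \ge\varepsilon_a\,\frac{(1+\rho)(1-\tau)}{(1-\rho)(1+\tau)}.
\end{equation}
The final bound also holds for $\operatorname{dist}(B_1,B_2(\tau))$.

Fix $x\in B_1$ and $y\in B_2$. Write $W_1(x)=su$ and $W_2(y)=tv$, with unit vectors $u,v$ and $0\le s,t\le\rho$, and put $F(\zeta,\omega)=H(\zeta u,\omega v)$. We claim that if $B_1(\tau)$ and $B_2(\tau')$ are at a distance $\delta>0$, then $F$ extends holomorphically to a neighborhood of $\{|\zeta|\le\tau,\ |\omega|\le\tau'\}$, and
\begin{equation}
  \label{eq:Fbound}
  |F(\zeta,\omega)|\le C/\delta,\qquad|\zeta|\le\tau,\quad|\omega|\le\tau'.
\end{equation}
The argument is a planar form of continuation to Lie balls \cite{Siciak}.

Take a plane through $x_*$ parallel to $a$ and $u$, and give it an isometric complex coordinate $\xi$ with origin $x_*$ and $a=1$. Similarly, take a plane through $y_*$ parallel to $a$ and $v$, with coordinate $\eta$, origin $y_*$ and $-a=1$. The two balls cut these planes in discs with real centers $c_1,c_2$. The radii $b_1,b_2$ of the discs are those of the balls, and the centers of the balls are $d'=\delta+b_1+b_2$ apart.

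Expand $G$ about these centers. On the two planes, the term of bidegree $(j,k)$ is a polynomial that is homogeneous of degree $j$ in $(\xi-c_1,\bar\xi-c_1)$ and of degree $k$ in $(\eta-c_2,\bar\eta-c_2)$. Replace $\bar\xi,\bar\eta$ by independent variables $\xi^*,\eta^*$ in the same discs. The modulus is then largest at a point where $|\xi-c_1|=|\xi^*-c_1|=b_1$ and $|\eta-c_2|=|\eta^*-c_2|=b_2$. Any pair of complex numbers of equal modulus is a unimodular multiple of a conjugate pair. By homogeneity and \eqref{eq:dG}, the term is thus bounded by
\[
  C\binom{j+k}{j}\frac{b_1^jb_2^k}{(d')^{j+k+1}}.
\]
These bounds add up to $C/\delta$. At real points the series converges to $G$ by Theorem~\ref{th:taylor}, because disjoint closed balls satisfy the criterion for some $\theta<1$.

For real $\zeta$, the point $W_1^{-1}(\zeta u)$ has the coordinates
\[
  \xi=\frac{\gamma_1}{1+\zeta\bar u},\qquad \xi^*=\frac{\gamma_1}{1+\zeta u}.
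\]
Both expressions are holomorphic in $\zeta$ and stay in the first disc for $|\zeta|\le\tau$. The same applies to $\eta,\eta^*$ as functions of $\omega$. Substitution proves \eqref{eq:Fbound}. A slight increase of $\tau$ and $\tau'$ gives holomorphy in a neighborhood, and the claim follows.

Write $F=\sum_jF_j(\omega)\zeta^j=\sum_{j,k}F_{jk}\zeta^j\omega^k$. For $j\ge1$, apply Cauchy's estimate on the circle of radius $\tau=j/(j+1)$. If $\tau\le\rho$, the distance in \eqref{eq:Fbound} is at least $\varepsilon_a$, and otherwise \eqref{eq:gap} applies. In both cases
\[
  \max_{|\omega|\le\rho}|F_j(\omega)|\le M_j\equiv\frac{eC}{\varepsilon_a}\bigl(1+2j(1-\rho)\bigr).
\]
By symmetry, $|\sum_jF_{jk}\zeta^j|\le M_k$ for $|\zeta|\le\rho$ and $k\ge1$. The Cauchy--Schwarz inequality and Parseval's identity then give $|\sum_{j<q}F_{jk}s^j|\le\sqrt q\,M_k$. Since $\Gi_p(x,y)=\sum_{j,k<q}F_{jk}s^jt^k$,
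\begin{align}
  \nonumber
  |G(x,y)-\Gi_p(x,y)|&=\Bigl|\sum_{j\ge q}F_j(t)s^j+\sum_{k\ge q}t^k\sum_{j<q}F_{jk}s^j\Bigr|
  \le(1+\sqrt q)\sum_{j\ge q}M_j\rho^j\\
  \label{eq:invabs}
  &=(1+\sqrt q)\,\frac{eC}{\varepsilon_a}\left(2q+\frac{1+2\rho}{1-\rho}\right)\rho^q
  \le\frac{6eC\,q^{3/2}\rho^q}{(1-\rho)\,\varepsilon_a}.
\end{align}
Here $(1-\rho)^2=(1+\rho^2)(1-\theta)\ge1-\theta$. Moreover, $R+r\le\chi d_a$ gives
\begin{equation}
  \label{eq:heps}
  \frac{\|x-y\|}{\varepsilon_a}\le\frac{d}{d_a}\,\frac{1+\chi}{1-\chi}\le\frac d{d_a}\,\frac4{1-\theta}.
\end{equation}
As $24e<66$, we have proved the following.

\begin{theorem}
  \label{th:inv}
  Let $D\ge2$, let Assumption~\ref{ass:G} hold for all orders with one constant $C$, and suppose that \eqref{eq:dircrit} holds. Then for all $p\ge0$, $x\in B_1$ and $y\in B_2$,
  \begin{equation}
    |G(x,y)-\Gi_p(x,y)|\le66\,C\,\frac d{d_a}\left(\frac{p+1}{1-\theta}\right)^{3/2}\frac{\rho(\theta)^{p+1}}{\|x-y\|}.
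  \end{equation}
  Under Criterion~\ref{crit:theta} one may take $a=(x_0-y_0)/d$, so that $d_a=d$. With \eqref{eq:pos}, the relative error is then bounded by \eqref{eq:rho}.
\end{theorem}

We do not claim that the rate $\rho$ is optimal. For the Cauchy kernel in the plane, for instance, Zolotarev functions adapted to both discs converge faster \cite{Starke,BeckermannTownsend}. Theorem~\ref{th:inv} shows that real derivative bounds alone suffice to lower the rate, in every dimension $D\ge2$.

%**************************************************************************

\section{Implementation}
\label{sec:implementation}

Theorem~\ref{th:taylor} applies to the Taylor FMM as it stands. The functions in \eqref{eq:Ginv}, on the other hand, depend on the direction $a$, and they cannot be shifted exactly between parents and children. Both difficulties can be overcome at an arbitrarily small loss in the rate.

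First we group the interactions by direction, as is done for plane-wave translations \cite{Cheng}. Fix $\theta'\in(\theta,1)$. Choose a finite set $\mathcal A$ of unit vectors such that every unit vector has inner product at least $\theta(1+\theta')/(\theta'(1+\theta))<1$ with one of them. Any pair of balls satisfying the $\theta$-criterion then has an $a\in\mathcal A$ with
\[
  d_a\ge\frac{1/\theta'+1}{1/\theta+1}\,(R/\theta+r)\ge R/\theta'+r.
\]
Thus Theorem~\ref{th:inv} applies with $\theta'$ and $\rho=\rho(\theta')$, and $d/d_a$ is bounded. The functions $W_1^\alpha$ and $W_2^\beta$ now depend only on their own box and on the member of $\mathcal A$.

Next we replace these functions by their Taylor polynomials of a degree $p'$ about the centers of the balls. Below, $\Lambda_1,\Lambda_2\ge1$ depend only on $\theta'$ and $D$. For a unit vector $u$, the components of $\zeta\mapsto W_1(x_0+\zeta r_1u)$ are rational with poles on $|\zeta|=1/\rho$. They are therefore bounded by some $\Lambda_1$ on $|\zeta|\le1/\theta'$. By Cauchy's estimate, the replacement changes $W_1^\alpha$ on $B_1$ by at most $\Lambda_1^p(\theta')^{p'+1}/(1-\theta')$, and likewise for $W_2^\beta$.

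By \eqref{eq:invabs}, the polynomial in $(W_1,W_2)$ that defines $\Gi_p$ is bounded by a constant times $C/\varepsilon_a$ on a fixed cube, uniformly in $p$. Expanding it in products of Chebyshev polynomials shows that the moduli of its monomial coefficients add up to at most $\Lambda_2^{p+1}C/\varepsilon_a$. Taking for $p'$ a sufficiently large fixed multiple of $p+1$ therefore changes $\Gi_p$ by at most $C\rho^{p+1}/\varepsilon_a$, to which \eqref{eq:heps} applies.

After this replacement, the upward and downward passes are the usual exact ones, of order $p'$. Each box converts between order $p'$ and order $p$ once per direction in each pass, and all far-to-local shifts take place at order $p$. We summarize.

\begin{corollary}
  Let $D\ge2$ and $0<\theta<\theta'<1$, and let Assumption~\ref{ass:G} hold for all orders with one constant $C$. On any tree whose far interactions obey the $\theta$-criterion, the method above evaluates each far interaction with error at most
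  \[
    K'C\,(p+1)^{3/2}\,\frac{\rho(\theta')^{p+1}}{\|x-y\|},\qquad K'=K'(\theta,\theta',D).
  \]
  Each far-to-local shift is a multiplication by a square matrix of order $\binom{p+D}{D}$. For fixed $\theta,\theta',D$, the two passes cost a polynomial in $p$ per box and per point, independently of $N$.
\end{corollary}

The two passes are more expensive than for the Taylor method of order $p$, and the matrices have to be set up. We have not implemented the method, and make no claim about total running time.

%**************************************************************************

\section{Examples}
\label{sec:examples}

Our first example shows that Theorem~\ref{th:taylor} is sharp, even if the Taylor polynomial is replaced by any other. Let $D\ge2$ and take a pair of balls with equality in the criterion. We normalize by $x_0=0$, $r_1=1\ge r_2$ and $y_0=(d,0,\dots,0)$. Then $y=(1/\theta,0,\dots,0)$ lies in $B_2$. With $z=x-y$, consider
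\begin{equation}
  \label{eq:example}
  G(x,y)=\frac2{\|z\|}+\frac{z_2}{\|z\|^2},\qquad \frac1{\|z\|}\le G\le\frac3{\|z\|}.
\end{equation}
The second term is $\partial_2\log\|z\|$. For a unit vector $u$ we can write $\log\|z+tu\|=\operatorname{Re}\log(\zeta+t)$ with $|\zeta|=\|z\|$. The derivative of order $n+1$ at $t=0$ is thus at most $n!/\|z\|^{n+1}$ in modulus. By Banach's theorem, $G$ satisfies Assumption~\ref{ass:G} for all orders with $C=3$. It satisfies \eqref{eq:pos} with $c=1$.

Let $x$ run through the unit circle $\zeta=e^{i\varphi}$ in the first two coordinates. The weight $\|x-y\|=|1/\theta-\zeta|$ is even in $\varphi$, and the odd part of $G$ is
\[
  \operatorname{Im}\frac1{1/\theta-\zeta}=S(\varphi)+\operatorname{Im}\frac{(\theta\zeta)^q}{1/\theta-\zeta},
\]
where $S$ is a trigonometric polynomial of degree at most $p$. The argument of the last fraction increases by $2\pi q$ over a period. After multiplication by the weight, the last term therefore takes the values $\pm\theta^q$ alternately at $2q$ points.

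We conclude by de la Vall\'ee Poussin's alternation argument. Suppose that a polynomial $Q$ of total degree at most $p$ had weighted error less than $\theta^q$ on the circle. The odd part $S_1$ of $\operatorname{Re}Q$ would approximate the odd part of $G$ at least as well. Then $S_1-S$ would alternate in sign at those $2q$ points, and so have at least $2p+2$ zeros in a period. This is impossible for a nonzero trigonometric polynomial of degree at most $p$.

\begin{proposition}
  Let $D\ge2$, $p\ge0$ and $0<\theta<1$. For the kernel \eqref{eq:example}, with $B_1$ and $y$ as above, every polynomial $Q$ of total degree at most $p$ satisfies
  \[
    \max_{x\in B_1}\|x-y\|\,|G(x,y)-Q(x)|\ge\theta^{p+1},\qquad
    \max_{x\in B_1}\frac{|G(x,y)-Q(x)|}{G(x,y)}\ge\frac{\theta^{p+1}}3.
  \]
\end{proposition}

The second example concerns the constant for the Taylor method itself. Take $G=\|x-y\|^{-1}$, $r=R$ and equality in the criterion, and let $x,y$ be the closest points of the two balls. The first two terms of \eqref{eq:split} are then both equal to $\theta^qG$, and the third is at most $\chi^{2q}G$ in modulus. So no constant smaller than $2-(\chi^2/\theta)^{p+1}$ can replace $K$ in \eqref{eq:main}.

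Finally, take $\theta=1/2$ and $p=20$, values used in \cite{Engblom}. The coefficient of $cC\theta^{p+1}$ in \eqref{eq:old} is $231$. Theorem~\ref{th:taylor} gives $K<2.8$, and the second example shows that the best possible value exceeds $1.9$. For the same $\theta$, Theorem~\ref{th:inv} has the rate $\rho=2-\sqrt3\approx0.268$. As the tolerance tends to zero, the order it requires is smaller by the factor $\log\theta/\log\rho\approx0.53$. This factor behaves like $\sqrt{(1-\theta)/2}$ as $\theta\to1$.

%**************************************************************************

\section{Conclusions}

For kernels satisfying \eqref{eq:dG} and \eqref{eq:pos}, and nonnegative sources, the Taylor FMM under the $\theta$-criterion has relative error at most $50cC\theta^{p+1}$. No factor depending on the order, the dimension or $1-\theta$ is needed. For $D\ge2$, this is the best worst-case bound for a pair of clusters, up to an absolute factor, that polynomials of total degree $p$ can achieve on this class. If \eqref{eq:dG} holds to all orders and $D\ge2$, expansions in inverted coordinates lower the rate to $\theta/(1+\sqrt{1-\theta^2})$ with far-to-local matrices of the same size. Finitely many directions suffice to come arbitrarily close to this rate in a multilevel method. We have not determined the best absolute constant in Theorem~\ref{th:taylor}, which lies between $2$ and $50$.

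%**************************************************************************

\end{document}
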